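# Recovery of the distribution of anisotropic diffusion coefficients from three-frame particle trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-tracking experiments often produce many short trajectories from particles that differ in size and shape and whose orientation is not resolved. We determine how short these trajectories can be. We treat anisotropic Brownian particles in the plane, and rod-like particles that tumble in space and are seen in projection. The coefficients $(D_a,D_b,D_\theta)$ of each particle are drawn from an arbitrary distribution with compact support in $D_\theta>0$. Positions are recorded at equal intervals, without motion blur, with independent and identically distributed errors. We prove that three frames per particle determine the whole joint distribution, apart from $D_\theta$ for isotropic particles, even when the law of the errors is unknown. With two frames, every such population is indistinguishable from a population of spheres. For Gaussian errors and anisotropy bounded away from zero, $M$ three-frame tracks recover the distribution with Wasserstein error $O(\log\log M/\log M)$. This is within a factor $\log\log M$ of a lower bound that holds for every fixed track length, even for spheres. We also show that the usual time discretization of the planar model changes the minimal number of frames to four.

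## I. Introduction

Single-particle tracking is widely used to characterize colloids, nanoparticles and biomolecules. Real samples are rarely uniform, and particles often bleach or leave the focal plane after a few frames. The data then consist of many very short tracks, each from a particle with its own mobility, and the object of interest is the distribution of mobilities in the sample.

For spheres, each particle has one diffusion coefficient. Its distribution is determined by single displacements, because Gaussian scale mixtures are identifiable [1], and several practical estimators exist [2–4]. Joint distributions of a diffusion coefficient and an anomalous exponent have also been studied [5].

Shape is harder to access, because it does not appear in the mean-squared displacement. Methods based on higher moments [6,7] need long trajectories or many identical particles. Takanami *et al.* [8] treated the orientation as a latent variable and estimated the coefficients of an individual particle from as few as 100 frames. They also found that chance limits what a single short track can reveal. This leaves open whether short tracks can be pooled when no two particles are alike.

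We address this question for the model of Refs. [6,8] and its three-dimensional analogue. A particle in dimension $d\in\{2,3\}$ has position $\mathbf x$ and unit axis $\mathbf u$. The axis starts from the uniform distribution and performs Brownian motion with generator $D_\theta\Delta_S$, where $\Delta_S$ is the Laplacian on the unit circle or sphere. Given the path of the axis, the position has independent centered Gaussian increments with

$$
\langle d\mathbf x\,d\mathbf x^{\top}\rangle=2\left(D_b I+\Delta D\,\mathbf u\mathbf u^{\top}\right)dt,\qquad \Delta D=D_a-D_b\ge0. \tag{1}
$$

The first two coordinates of $\mathbf x$ are recorded at $N$ times separated by $\Delta t$, and we set $\Delta t=1$. The recorded positions carry additive errors in $\mathbb R^2$. These are independent of one another and of the particle, and have a common law. A *track* is the resulting list of $N-1$ displacements.

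Each particle has its own $\mathbf D=(D_a,D_b,D_\theta)$. A *population* is a probability distribution $\Pi$ of $\mathbf D$ with compact support in

$$
\mathcal P=\{0\le D_b\le D_a,\ D_\theta>0\}.
$$

The rotation of an isotropic particle has no effect on its position. We therefore identify populations that differ only in the values of $D_\theta$ assigned to particles with $D_a=D_b$.

General mixture theory does not say whether any fixed $N$ determines $\Pi$. An unrestricted mixture with $j$ components can require $2j-1$ independent observations per individual [9]. For a population of coins, no fixed number of tosses per coin suffices [10]. Here $\Pi$ may be continuous, and successive displacements are coupled through a hidden process.

We prove that three frames suffice. We also give an estimator whose rate is optimal up to an iterated logarithm. To our knowledge, identifiability of $\Pi$ was not previously known for any finite track length.

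## II. Results

### A. Minimal number of frames

**Theorem 1.** *Let $d=2$ or $3$.*

*(a) If two populations, each observed with its own error law, give the same distribution of three-frame tracks, then the populations are equal.*

*(b) For every population there is a population of isotropic particles that gives, with the same errors, the same distribution of two-frame tracks.*

Part (b) is elementary. It shows that a histogram of single displacements, however non-Gaussian, cannot establish anisotropy in a sample of unknown polydispersity.

It is also easy to see that a third frame reveals whether anisotropy is present. Take $d=2$ and isotropic Gaussian errors, and write the two recorded displacements as complex numbers $Z_1,Z_2$. Wick's formula, applied conditionally on the orientation, gives

$$
\langle Z_1^2\bar Z_2^2\rangle-2\langle Z_1\bar Z_2\rangle^2
=4\int \Delta D^2\left(\frac{1-e^{-4D_\theta}}{4D_\theta}\right)^2d\Pi .
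$$

Part (a) says that the same data determine everything else as well. This includes the fraction of spheres, the distribution of $D_a/D_b$, and the dependence between translation and rotation among the anisotropic particles.

### B. Accuracy from finitely many tracks

Let $\mathcal W$ denote the Wasserstein distance of order one.

**Theorem 2.** *Let $d=2$ or $3$, and let $\Theta$ be a compact subset of $\mathcal P$ on which $D_a>D_b$. Suppose that $\Pi$ is supported in $\Theta$ and that the errors are centered Gaussian with covariance $\epsilon^2I$, where $\epsilon\in[0,\epsilon_0]$ is unknown. The following hold for large $M$.*

*(a) There is an estimator $\hat\Pi$, based on $M$ independent three-frame tracks, with*

$$
\sup_{\Pi,\epsilon}\ \mathbb E\,\mathcal W(\hat\Pi,\Pi)\le C\,\frac{\log\log M}{\log M}.
$$

*(b) If $\Theta$ has nonempty interior and $N$ is fixed, every estimator based on $M$ independent $N$-frame tracks has*

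$$
\sup_{\Pi}\ \mathbb E\,\mathcal W(\hat\Pi,\Pi)\ge \frac{c}{\log M}.
$$

*This remains true if $\epsilon$ is known and the orientations are observed. The same lower bound holds for spheres whose diffusion coefficient ranges over an interval of positive length.*

The logarithmic rate is therefore already present in ordinary particle sizing. Hidden orientations, two further coefficients and the shortest possible tracks together cost at most a factor $\log\log M$ in the rate.

### C. Effect of time discretization

The likelihood in Ref. [8] is built on the Euler scheme for $d=2$. In this scheme the angle $\theta$ of the axis is frozen during each frame interval and then changes by a centered Gaussian variable of variance $2D_\theta$.

**Theorem 3.** *In the planar Euler scheme, four-frame tracks determine the population in the sense of Theorem 1(a), but three-frame tracks do not. For any fixed $D_a>D_b$, every compact interval of positive length in $(0,\infty)$ carries two mutually singular distributions of $D_\theta$ that give the same distribution of three-frame tracks.*

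## III. Discussion

Three frames say almost nothing about an individual particle, yet many three-frame tracks determine the sample. The information about rotation lies in the angle between the two displacements.

Under the continuous dynamics, the $m$th angular harmonic of this angle behaves for large $m$ like a known factor times $(\Delta D/D_\theta)^{2m}$. These powers are rich enough to determine a distribution. In the Euler scheme they are replaced by $e^{-4m^2D_\theta}$, and the squares $m^2$ are too sparse. A fourth frame supplies all sums of two squares, which are enough. Rotation during a frame interval thus carries information that the discretization removes.

Two extensions are immediate. If the error law varies between particles but is determined by a recorded quantity, such as brightness, Theorem 1 applies conditionally on that quantity. For $d=3$, the proofs also apply to populations with $D_a\le D_b$ throughout, such as platelets, after exchanging the roles of the two steps.

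We do not treat mixtures of rods and platelets in space, motion blur, or distributions with unbounded support. The factor $\log\log M$ between the bounds of Theorem 2 remains open. We have not evaluated the constants, and we make no claim about the computational cost of the estimator.

## IV. Method

### A. Overview

We continue the generating function of two displacements to large complex wave vectors. The first displacement then selects $D_a$, the second selects $D_b$, and the angle between them selects $\Delta D/D_\theta$. The result is a three-dimensional Laplace transform of $\Pi$, distorted by a nonvanishing factor of subexponential size. We show that such a transform cannot miss the outermost point of the support of a signed measure.

Expansions in Mathieu and spheroidal functions are classical for this model [11,12]. The support argument follows the idea of microlocal proofs of Holmgren's theorem and of support theorems for Radon transforms [13,14]. It is also related to Aoki's inversion of operators of infinite order [15]. The iteration behind Theorem 2 is modeled on quantitative unique continuation [16,17]. We give direct proofs that use none of this machinery.

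Below, $C$ and $c$ are positive constants that may change from line to line. The dot product is bilinear. For a signed measure $\nu$, we write $\|\nu\|$ for its total variation and $\hat\nu(\xi)=\int e^{\xi\cdot y}\,d\nu(y)$.

### B. The two-step generating function

By Eq. (1), the moment generating function of the two noiseless displacements is

$$
\Psi_{\mathbf D}(\mathbf k_1,\mathbf k_2)=\left\langle\exp\sum_{j=1}^2\left(D_b\,\mathbf k_j\cdot\mathbf k_j+\Delta D\int_{j-1}^{j}(\mathbf k_j\cdot\mathbf u)^2\,dt\right)\right\rangle . \tag{2}
$$

Its average $\Psi_\Pi$ over a population is entire in $\mathbf k=(\mathbf k_1,\mathbf k_2)\in\mathbb C^4$.

Take $\mathbf k_1=\sqrt{\xi_1}\,\mathbf e_1$ and $\mathbf k_2=i\sqrt{\xi_2}\,\mathbf e_2$, where $\mathbf e_1,\mathbf e_2$ are real unit vectors in the observation plane. Put $\kappa=\Delta D/D_\theta$. On even functions of $z=\mathbf e\cdot\mathbf u$, with the $L^2$ norm for uniform $\mathbf u$, define

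$$
H^\pm(q)=-\Delta_S+qV^\pm,\qquad V^+=1-z^2,\qquad V^-=z^2 .
$$

Condition on $\mathbf u(1)$. Reversibility and the Feynman–Kac formula give

$$
\Psi_{\mathbf D}=e^{D_a\xi_1-D_b\xi_2}\,\big\langle f^+(\mathbf e_1\cdot\mathbf u)\,f^-(\mathbf e_2\cdot\mathbf u)\big\rangle,\qquad f^\pm=e^{-D_\theta H^\pm(q^\pm)}1,
$$

where $q^+=\kappa\xi_1$ and $q^-=\kappa\xi_2$.

Let $p_m$ be the monic Chebyshev ($d=2$) or Legendre ($d=3$) polynomial of degree $2m$. Then

$$
-\Delta_Sp_m=\Lambda_mp_m,\qquad \Lambda_m=2m(2m+d-2),\qquad z^2p_m=p_{m+1}+b_mp_m+c_mp_{m-1}.
$$

Here $b_m=\beta_{2m}+\beta_{2m+1}$ and $c_m=\beta_{2m}\beta_{2m-1}$, with $\beta_0=0$. For $d=2$, $\beta_1=1/2$ and $\beta_l=1/4$ for $l\ge2$. For $d=3$, $\beta_l=l^2/(4l^2-1)$. In particular, $\|p_m\|^2=c_1\cdots c_m\ge16^{-m}$ and $0<p_m(1)\le1$.

Write

$$
f^\pm=\sum_{m\ge0} f^\pm_mp_m,\qquad f_m^\pm=\frac{(\pm q^\pm)^m}{\Lambda_1\cdots\Lambda_m}\,v_m^\pm , \tag{3}
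$$

with $v_m^\pm$ defined by continuity at $q^\pm=0$. The addition theorem gives

$$
\Psi_{\mathbf D}=\sum_{m\ge0}\Psi_m\,\frac{\|p_m\|^2}{p_m(1)}\,p_m(\mathbf e_1\cdot\mathbf e_2),\qquad \Psi_m=e^{D_a\xi_1-D_b\xi_2}f_m^+f_m^- .
$$

The product $\mathbf e_1\cdot\mathbf e_2$ takes every value in $[-1,1]$. By orthogonality, any two populations satisfy

$$
\left|\int\Psi_m\,d(\Pi-\Pi')\right|\le64^m\sup_{\mathbf e_1,\mathbf e_2}|\Psi_\Pi-\Psi_{\Pi'}| . \tag{4}
$$

### C. Reduction to a distorted Laplace transform

Fix $\lambda>0$ and a number $B$ larger than every $D_b$ under consideration. We use the coordinates

$$
y=(D_a,\ B-D_b,\ \lambda\kappa^2).
$$

They forget only the value of $D_\theta$ for isotropic particles. Anisotropic particles are mapped into the open convex set

$$
\mathcal R=\{y\in(0,\infty)^3:\ y_1+y_2>B\}.
$$

On this set, $\kappa=\sqrt{y_3/\lambda}$ and $D_\theta=(y_1+y_2-B)/\kappa$ are positive analytic functions.

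Define the kernel

$$
\mathcal A(\xi,y)=e^{\xi_1y_1+\xi_2y_2}\sum_{m\ge0}\frac{(\xi_3y_3)^m}{m!}\,v_m^+v_m^-
=e^{B\xi_2}\sum_{m\ge0}\frac{(\Lambda_1\cdots\Lambda_m)^2}{m!}\left(\frac{-\lambda\xi_3}{\xi_1\xi_2}\right)^m\Psi_m . \tag{5}
$$

The second expression shows that the population average of $\mathcal A$ is determined by $\Psi_\Pi$. The first suggests that $\mathcal A$ is close to $e^{\xi\cdot y}$. Appendix B makes this precise.

**Proposition 1.** *Let $Y\subset\mathcal R$ be compact. There is $\rho\in(0,1]$ such that the following hold for large $K$ and all $\xi\in\mathbb C^3$ with $\operatorname{dist}(\xi/K,Y)\le\rho$.*

*(a) For $y\in\mathbb C^3$ with $\operatorname{dist}(y,Y)\le\rho$, the kernel is holomorphic in $(\xi,y)$, and*

$$
\mathcal A(\xi,y)=e^{\xi\cdot y}a(\xi,y),\qquad \big|\log|a(\xi,y)|\big|\le CK^{3/4}.
$$

*(b) If $(\kappa,D_\theta)$ ranges over a compact subset of $[0,\infty)\times(0,\infty)$, then $|v_m^+v_m^-|\le e^{CK^{3/4}}$ for all $m\ge0$, where $C$ also depends on that subset.*

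The next statement is proved in Appendix C. It says that a measure with a small distorted transform behaves as if its support were smaller.

**Proposition 2.** *Let $Y$ and $\rho$ be as in Proposition 1. Let $S$ be a compact subset of $\mathcal R$ or the image of a compact subset of $\mathcal P$. There are $c_0>0$ and $K_0$ with the following property.*

*Let $K\ge K_0$ and $y_*=R\mathbf n\in Y$, where $R=|y_*|$. Let $\nu$ be a signed measure on $S\cap\{|y|\le R\}$ such that $\|\nu\|\le1$ and*

$$
\left|\int\mathcal A(\xi,y)\,d\nu(y)\right|\le1\qquad\text{for }|\xi-Ky_*|\le\rho K .
$$

*Then, for $0\le\tau\le c_0K$ and $\omega\in\mathbb R^3$ with $|\omega|\le c_0K$,*

$$
|\hat\nu(\tau\mathbf n+i\omega)|\le e^{(R-c_0)\tau}. \tag{6}
$$

### D. Proof of Theorem 1

We first remove the errors. Let $\varphi$ be their characteristic function. For real wave vectors, the characteristic function of a track is

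$$
\Phi(\mathbf k_1,\mathbf k_2)=\Psi_\Pi(i\mathbf k_1,i\mathbf k_2)\,\varphi(-\mathbf k_1)\,\varphi(\mathbf k_1-\mathbf k_2)\,\varphi(\mathbf k_2).
$$

By Eq. (2), the first factor is positive and even in $\mathbf k_2$. Hence $|\varphi(2\mathbf k_1)|=|\Phi(\mathbf k_1,-\mathbf k_1)|/\Phi(\mathbf k_1,\mathbf k_1)$ near the origin. Taking absolute values in the last display then determines $\Psi_\Pi(i\mathbf k)$ for small real $\mathbf k$. By analyticity, the distribution of tracks determines $\Psi_\Pi$.

Now suppose that $\Psi_\Pi=\Psi_{\Pi'}$, and let $\nu$ be the image of $(\Pi-\Pi')/2$ in the coordinates $y$. Assume that $\nu$ does not vanish on $\{y_3>0\}$. If $\lambda$ is large, a point $y_*=R\mathbf n$ of its support that is farthest from the origin has $y_3>0$, and so lies in $\mathcal R$.

Take $Y=\{y_*\}$. Proposition 1(b) allows us to integrate Eq. (5) term by term, and Eq. (4) gives $\int\mathcal A\,d\nu=0$. Proposition 2 therefore applies for every large $K$, so Eq. (6) holds for all $\tau\ge0$ and all $\omega$.

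Let $\chi$ be smooth with compact support in $\{\mathbf n\cdot y>R-c_0/2\}$. Fourier inversion of $\chi e^{-\tau\mathbf n\cdot y}$ gives

$$
\left|\int\chi\,d\nu\right|\le C(1+\tau)^4e^{-(R-c_0/2)\tau}\sup_\omega|\hat\nu(\tau\mathbf n+i\omega)|\longrightarrow0\qquad(\tau\to\infty).
$$

This contradicts $y_*\in\operatorname{supp}\nu$. The populations thus agree on anisotropic particles. For their isotropic parts, setting $\mathbf k_2=0$ shows that the distributions of the diffusion coefficient have the same Laplace transform. This proves (a).

For (b), one noiseless displacement has characteristic function $\langle e^{-|\mathbf k_1|^2D}\rangle$, where

$$
D=D_b+\Delta D\int_0^1(\mathbf e\cdot\mathbf u)^2\,dt,\qquad \mathbf e=\mathbf k_1/|\mathbf k_1|.
$$

The law of this bounded random variable does not depend on $\mathbf e$. Spheres whose diffusion coefficient has this law give the same tracks. ∎

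## Appendix A: Averages over concentrated complex measures

The following form of Laplace's method is used twice. The measures need not be positive, and their total variation may be large.

**Lemma.** *Let $K\to\infty$ along a sequence, and fix $\rho\in(0,1]$ and $n\le3$. Let $\sigma$ be a complex measure on $\mathbb R^n$ with $\int d\sigma=1$, let $w\in\mathbb C^n$ tend to $0$, and let $g$ be holomorphic on the ball $|x|<\rho$. All three may depend on $K$. Suppose that*

1. *$\left|\int e^{K\eta\cdot(x-w)}\,d\sigma\right|\le e^{CK|\eta|^2}$ for $\eta\in\mathbb C^n$ with $|\eta|\le1$;*
2. *$\int e^{cK\min(|x|,|x|^2)}\,d|\sigma|\le e^{o(K)}$;*
3. *$|g(x)|\le C\exp\big(o(K)\,|x-w|^2\big)$, uniformly on the ball.*

*Then $\int_{|x|\le\rho/100}g\,d\sigma-g(w)\to0$.*

*Proof.* Fix a large $L$ and put $J=\lfloor K(\rho/4L)^2\rfloor$. Let $\tilde g=\sum_{|\alpha|\le J}g_\alpha(x-w)^\alpha$ be the Taylor polynomial of $g$ at $w$.

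Let $1\le j=|\alpha|\le J$. Apply Cauchy's estimate to condition 1 on the polydisc of radius $\sqrt{j/K}$, and to condition 3 on the polydisc of radius $L\sqrt{j/K}\le\rho/4$. For large $K$ this gives

$$
\left|\int(x-w)^\alpha d\sigma\right|\le\big(C_1\sqrt{j/K}\big)^j,\qquad |g_\alpha|\le C\,2^j\big(L\sqrt{j/K}\big)^{-j},
$$

with $C$ and $C_1$ independent of $L$. There are at most $3^j$ multi-indices of order $j$, so

$$
\left|\int\tilde g\,d\sigma-g(w)\right|\le C\sum_{j\ge1}(6C_1/L)^j=O(1/L).
$$

On $|x|\le\rho/100$, Cauchy's estimate with radius $\rho/4$ gives $|g-\tilde g|\le e^{o(K)}2^{-J}$. By condition 2, the integral of this difference against $|\sigma|$ tends to zero.

For every real $x$, the inequality $t^j\le e^{jt}$ gives $|\tilde g(x)|\le C(J+1)e^{6K|x-w|/L}$. If $L$ is large, condition 2 then shows that the integral of $\tilde g$ over $|x|>\rho/100$ tends to zero. Letting $K\to\infty$ and then $L\to\infty$ completes the proof. ∎

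## Appendix B: Proof of Proposition 1

In the first three subsections we fix one sign and omit it where possible. We write $T=D_\theta$, $b_m^+=1-b_m$ and $b_m^-=b_m$. In the basis $p_m$,

$$
(Hf)_m=(\Lambda_m+qb_m^\pm)f_m\mp q\,(f_{m-1}+c_{m+1}f_{m+1}).
$$

### 1. Determinants

Let $\mathsf J=\operatorname{diag}(1,\Lambda_1,\Lambda_2,\dots)$. Since $H-\mathsf J$ is bounded and $\mathsf J^{-1}$ is trace class, the Fredholm determinant

$$
P(E)=\det\big[\mathsf J^{-1}(H-E)\big]
$$

exists and is the limit of its finite sections [18]. Its zeros are the eigenvalues of $H$, with multiplicity, and

$$
\partial_E\log P=-\operatorname{tr}(H-E)^{-1},\qquad \partial_q\log P=\operatorname{tr}V(H-E)^{-1}. \tag{B1}
$$

Let $h(m;E)$ be the principal minor of $\mathsf J^{-1}(H-E)$ on the indices greater than $m$. Cramer's rule for the tridiagonal finite sections gives, in the limit,

$$
\big[(H-E)^{-1}1\big]_m=\frac{(\pm q)^m}{\Lambda_1\cdots\Lambda_m}\,\frac{h(m;E)}{P(E)}. \tag{B2}
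$$

The minors satisfy

$$
h(m-1)=(1+\alpha_m)h(m)-\gamma_mh(m+1),\qquad
\alpha_m=\frac{qb_m^\pm-E}{\Lambda_m},\quad \gamma_m=\frac{q^2c_{m+1}}{\Lambda_m\Lambda_{m+1}} .
$$

Explicitly, $h(m)$ is a sum over finite families of disjoint singletons $\{j\}$ and pairs $\{j,j+1\}$ of positive integers. Each singleton contributes a factor $\alpha_{m+j}$ and each pair a factor $-\gamma_{m+j}$.

For $m\ge2$, the numbers $b_m^\pm$ and $c_m$ are values of rational functions bounded by one on $\operatorname{Re}m\ge2$. With $Q=|q|+|E|$, we therefore have $|\alpha_m|\le Q/|m|^2$ and $|\gamma_m|\le Q^2/|m|^4$ on that half-plane and at all positive integers.

The sum thus extends $h$ holomorphically to $\operatorname{Re}m>2$. The extension obeys the same recurrence and tends to one as $\operatorname{Re}m\to\infty$. On this half-plane and at all integers $m\ge0$,

$$
|h(m;E)|\le\prod_{j\ge1}\left(1+\frac{Q}{|m+j|^2}\right)^3\le\exp\left(C\min\left\{\sqrt Q,\ \frac{Q}{\operatorname{Re}m}\right\}\right). \tag{B3}
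$$

If also $Q\le(\operatorname{Re}m)^2/4$, backward induction on $j$ in the recurrence gives

$$
\left|\frac{h(m+j-1)}{h(m+j)}-1\right|\le\frac{2Q}{|m+j|^2}\le\frac12\qquad(j\ge1).
$$

Multiplying these ratios yields

$$
\big|\log|h(m;E)|\big|\le CQ/\operatorname{Re}m . \tag{B4}
$$

### 2. The spectrum for large $q$

Let $H_0=H(|q|)$, with eigenvalues $\mu_0\le\mu_1\le\cdots$. We use the classical large-parameter asymptotics of Mathieu and spheroidal eigenvalues [19]. On even functions of $z$, they state that

$$
|q|^{-1/2}(\mu_0,\mu_1)\longrightarrow
\begin{cases}(2,6)&\text{if }d=3\text{ and }V=V^+,\\ (1,5)&\text{otherwise.}\end{cases}
$$

Choose $q_0$ large, and assume that $|q|\ge q_0$ and $|\arg q|\le1/20$. Then $\mu_0\asymp|q|^{1/2}$ and $\mu_1\ge2.9\mu_0$. Since $\mu_j\ge\max(\mu_0,\Lambda_j)$, we also have $\operatorname{tr}H_0^{-1}\le C|q|^{-1/4}$.

The inequality $0\le|q|V\le H_0$ allows us to write

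$$
H-E=H_0^{1/2}\big(1-EH_0^{-1}+\mathsf B\big)H_0^{1/2},\qquad \|\mathsf B\|\le1/20 .
$$

Outside the discs $|E-\mu_j|<\mu_j/10$, the resolvent therefore exists and has trace norm at most $C|q|^{-1/4}$.

The first disc lies inside the circle $\Gamma_0=\{|E-\mu_0|=\mu_0/2\}$. All the others lie to the right of the wedge $\Gamma=2\mu_0+e^{\pm i\pi/4}[0,\infty)$. By continuity in $\arg q$, $P$ has exactly one zero $E_0$ inside $\Gamma_0$. It is simple and satisfies $|E_0-\mu_0|\le\mu_0/10$.

Integrate the second identity in Eq. (B1) from $q_0$ to $q$ at $E=0$. Integrate the first from $0$ to $E\in\Gamma_0\cup\Gamma$, along a path of length $O(|E|)$ that avoids the discs. This gives

$$
\big|\log|P(0)|\big|\le C|q|^{3/4},\qquad \big|\log|P(E)/P(0)|\big|\le C|q|^{-1/4}|E| . \tag{B5}
$$

The function $P(E)/(E-E_0)$ has no zeros inside $\Gamma_0$. The maximum principle, applied to it and to its reciprocal, gives

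$$
\big|\log|P'(E_0)/P(0)|\big|\le C|q|^{1/4}. \tag{B6}
$$

### 3. The coefficients $v_m$

Let $|T|$ range over a compact subset of $(0,\infty)$, with $|\arg T|\le1/20$. Represent $e^{-TH}$ as a contour integral of the resolvent over $\Gamma_0\cup\Gamma$. Equations (3) and (B2) give

$$
v_m=A\left[h(m;E_0)+\frac1{2\pi i}\int_\Gamma e^{-T(E-E_0)}\,\frac{P'(E_0)}{P(E)}\,h(m;E)\,dE\right],\qquad A=-\frac{e^{-TE_0}}{P'(E_0)} . \tag{B7}
$$

By Eqs. (B5) and (B6), $\big|\log|A|\big|\le C|q|^{3/4}$.

On $\Gamma$ we have $|E|\ge c|q|^{1/2}$ and $\operatorname{Re}[T(E-E_0)]\ge c|E|$. If $q_0$ is large, the factor multiplying $h$ in the integral is therefore at most $e^{-c|E|}$ in modulus. This has two consequences.

First, the square-root bound in Eq. (B3) gives

$$
|v_m|\le e^{C|q|^{3/4}}\qquad\text{for all integers }m\ge0 . \tag{B8}
$$

Second, suppose that $|q|\asymp K$ and $\operatorname{Re}m\ge cK$, with $K$ large. Equation (B7) extends $v_m$ to a holomorphic function $v(m)$. By Eq. (B3), its integral term is $O(e^{-c\sqrt K})$. By Eq. (B4), $|h(m;E_0)|\asymp1$. Hence

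$$
C^{-1}\le|v(m)/A|\le C . \tag{B9}
$$

It remains to bound $v_m$ when $|q|\le q_0$ and $T$ is real. The coefficients solve

$$
\partial_Tv_m=\Lambda_m(v_{m-1}-v_m)-qb_m^\pm v_m+\frac{q^2c_{m+1}}{\Lambda_{m+1}}v_{m+1},\qquad v_m|_{T=0}=\delta_{m0}.
$$

The first term generates a contraction in the supremum norm, and the remaining terms have norm at most $|q|+|q|^2$. Applying this to finite sections and passing to the limit gives $|v_m|\le e^{T(|q|+|q|^2)}$. Together with Eq. (B8), this proves part (b).

### 4. Summation over $m$

Let $\xi/K$ and $y$ lie in a small complex neighborhood of $Y$. Then $q^\pm$ and $Z=\xi_3y_3$ have modulus of order $K$, $T$ has modulus of order one, and all have small arguments. By Eq. (B8), the series

$$
a(\xi,y)=e^{-Z}\sum_{m\ge0}\frac{Z^m}{m!}\,v_m^+v_m^-
$$

is holomorphic.

Consider any sequence of such points with $K\to\infty$ and $\arg Z\to0$. Let $\sigma$ put mass $e^{-Z}Z^m/m!$ at $x=(m-|Z|)/K$, and set

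$$
w=\frac{Z-|Z|}{K},\qquad g(x)=\frac{v^+(|Z|+Kx)\,v^-(|Z|+Kx)}{A^+A^-}.
$$

We check the conditions of the Lemma. Condition 1 holds because the integral equals $\exp[Z(e^\eta-1-\eta)]$. Condition 2 follows from the Poisson tail bound, because $|\sigma|$ is a rescaled Poisson law multiplied by $e^{|Z|-\operatorname{Re}Z}=e^{o(K)}$. By Eq. (B9), $|g|$ is bounded above and below on a fixed disc, which gives condition 3.

The terms of the series outside the range of integration in the Lemma are negligible, by Eq. (B8), the bound on $\log|A^\pm|$ and condition 2. Thus $a/(A^+A^-)-g(w)\to0$.

Along every such sequence, $|a/(A^+A^-)|$ is therefore eventually between the same two positive constants. These bounds must then hold for all large $K$ on a fixed neighborhood of $Y$. Otherwise, shrinking neighborhoods would supply a sequence that violates them. Since $\big|\log|A^\pm|\big|\le CK^{3/4}$, part (a) follows. ∎

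## Appendix C: Proof of Proposition 2

Put $x=y-y_*$. On the support of $\nu$ we have $|y_*+x|\le|y_*|$, and hence

$$
y_*\cdot x\le-|x|^2/2 . \tag{C1}
$$

The entire function

$$
F(\zeta)=\int e^{K(y_*+\zeta)\cdot x}\,d\nu,\qquad \zeta\in\mathbb C^3,
$$

therefore satisfies $|F(\zeta)|\le e^{K|\zeta|^2/2}$. We claim that there is $c_1>0$, independent of $y_*$ and $\nu$, such that for large $K$

$$
|F(\zeta)|\le e^{K(|\zeta|^2-c_1)}\qquad\text{for all }\zeta. \tag{C2}
$$

### 1. Proof of the claim

If the claim fails, there is a sequence of examples with $K\to\infty$ along which the maximum of $|F(\zeta)|e^{-K|\zeta|^2}$ is at least $e^{-o(K)}$. The maximum is attained at a point $\zeta_0$, and the bound on $F$ forces $\zeta_0\to0$. Set

$$
w=2\bar\zeta_0,\qquad d\sigma=\frac{e^{K(y_*+\zeta_0)\cdot x}}{F(\zeta_0)}\,d\nu .
$$

Since $|\zeta_0+\eta|^2=|\zeta_0|^2+\operatorname{Re}(\eta\cdot w)+|\eta|^2$, maximality gives condition 1 of the Lemma. Equation (C1) gives

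$$
\int e^{K|x|^2/4}\,d|\sigma|\le e^{K|\zeta_0|^2}/|F(\zeta_0)|\le e^{o(K)},
$$

which is condition 2.

Write $a_\zeta(x)=a(K(y_*+\zeta),y_*+x)$. By Proposition 1(a), the pluriharmonic function $\log|a_\zeta|$ is $O(K^{3/4})$ for $|\zeta|,|x|\le\rho$. Hence the first and second $x$-derivatives of $\log a_\zeta$ are $O(K^{3/4})$ on $|x|\le\rho/2$. By Brouwer's theorem, the map

$$
\zeta\mapsto\zeta_0-K^{-1}\nabla\log a_\zeta(w)
$$

has a fixed point $\zeta_1$ in the ball $|\zeta|\le\rho$, and $\zeta_1\to0$. Define

$$
g(x)=e^{K(\zeta_1-\zeta_0)\cdot(x-w)}\,\frac{a_{\zeta_1}(x)}{a_{\zeta_1}(w)} .
$$

Then $g(w)=1$ and $\nabla\log g(w)=0$, so condition 3 holds on $|x|<\rho/2$. With $r=\rho/200$, the Lemma gives $\int_{|x|\le r}g\,d\sigma\to1$. For $\xi=K(y_*+\zeta_1)$, this implies

$$
\left|\int_{|x|\le r}\mathcal A(\xi,y)\,d\nu\right|\ge e^{KR^2-o(K)} .
$$

On the other hand, Eq. (5) and Proposition 1(b) give $|\mathcal A(\xi,y)|\le e^{Ky_*\cdot y+o(K)}$ on $S$. By Eq. (C1), the integral over $|x|>r$ is at most $e^{KR^2-Kr^2/2+o(K)}$ in modulus. Since $R$ is bounded below on $Y$, the full integral tends to infinity. This contradicts the hypothesis and proves Eq. (C2).

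### 2. Passage to smaller $\tau$

The function $\phi(\tau)=\int e^{(\tau\mathbf n+i\omega)\cdot x}\,d\nu$ is holomorphic and bounded by one on $\operatorname{Re}\tau\ge0$. By Eq. (C2), there is a small $c_2>0$ such that $|\phi|\le e^{-c_1K/2}$ on the disc $|\tau-KR|\le c_2K$ whenever $|\omega|\le c_2K$.

The maximum principle on the half-plane with this disc removed gives

$$
\log|\phi(\tau)|\le-\frac{c_1K}{2\log(1+2R/c_2)}\,\log\left|\frac{\tau+KR}{\tau-KR}\right| .
$$

For real $0\le\tau\le KR/2$, the right-hand side is at most $-c\tau$. Since $|\hat\nu(\tau\mathbf n+i\omega)|=e^{R\tau}|\phi(\tau)|$, this is Eq. (6). ∎

## Appendix D: Proof of Theorem 2

### 1. A stability estimate

We show that there is a constant $C_*$ such that, for large $K$ and populations supported in $\Theta$,

$$
\sup_{\mathbf k\in\mathbb C^4,\ |\mathbf k|^2\le C_*K}|\Psi_\Pi-\Psi_{\Pi'}|\le K^{-C_*K}
\quad\Longrightarrow\quad \mathcal W(\Pi,\Pi')\le C/K . \tag{D1}
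$$

Take $\lambda=1$. Let $Y_t$ be the closed $t$-neighborhood in $\mathbb R^3$ of the image of $\Theta$, and fix $r>0$ with $Y_{2r}\subset\mathcal R$. Apply Propositions 1 and 2 with $Y=S=Y_{2r}$. Let $R_0$ be the maximum of $|y|$ on $Y_{2r}$, and decrease $c_0$ so that $c_0\le r^2/(2R_0)$.

Let $U$ be the complex $\rho$-neighborhood of $Y_{2r}$, and put

$$
\Xi_K=\{K'\xi:\ K_0\le K'\le K,\ \xi\in\bar U\}.
$$

Increasing $K_0$ and decreasing $\rho$ at the outset if necessary, we may assume that $|\xi_j|\ge1$ on $\Xi_K$. Proposition 1(a) gives $|\mathcal A|\le e^{CK}$ on $\Xi_K\times U$.

We say that $\nu$ has *type* $(R,K,G)$ if it is supported in $Y_r\cap\{|y|\le R\}$, $\|\nu\|\le G$, and $|\int\mathcal A\,d\nu|\le G$ on $\Xi_K$.

*Starting point.* Under the hypothesis of Eq. (D1), the image of $\Pi-\Pi'$ has type $(R_0,K,2)$. Indeed, by Proposition 1(b), the terms of Eq. (5) with $m>C_1K$ contribute at most

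$$
e^{CK}\sum_{m>C_1K}(CK)^m/m!\le1
$$

if $C_1$ is large. By Eq. (4), the remaining terms contribute at most $K^{CK}$ times the supremum in Eq. (D1). This is at most one if $C_*$ is large.

*One reduction step.* Let $\nu$ have type $(R,K,G)$ with $0<R\le R_0$. For every unit vector $\mathbf n$,

$$
|\hat\nu(\tau\mathbf n+i\omega)|\le Ge^{(R-c_0)\tau}\qquad(0\le\tau\le c_0K,\ |\omega|\le c_0K). \tag{D2}
$$

If $R\mathbf n\in Y_{2r}$, this is Proposition 2. Otherwise, $|y-R\mathbf n|\ge r$ on the support of $\nu$. Then $\mathbf n\cdot y\le R-r^2/(2R)$ there, and the bound is immediate.

Put $J=\lceil2R_0/c_0\rceil$ and $\delta=\min(r/J,\rho)$. Let $s=\vartheta K$, with $\vartheta>0$ small and fixed, and define

$$
\psi(x)=e^{-s|x|^2}\prod_{j=1}^3\frac{\sin sx_j}{\pi x_j}.
$$

Let $\Omega$ be the $\delta$-neighborhood of the support of $\nu$. Let $\nu'$ have density $\nu*\psi$ on $\Omega\cap\{|x|\le R-c_0/2\}$ and vanish elsewhere. Then $\|\nu'\|\le CK^3G$. We claim that every bounded holomorphic function $\phi$ on $U$ satisfies

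$$
\left|\int\phi\,d(\nu-\nu')\right|\le Ge^{-cK}\sup_U|\phi| \tag{D3}
$$

for large $K$.

First, for $y$ in the support of $\nu$,

$$
\int_\Omega\psi(x-y)\phi(x)\,dx=\phi(y)+O\Big(e^{-cs}\sup_U|\phi|\Big).
$$

To see this, discard the exponentially small integral outside the cube of half-side $\delta/2$ centered at $y$. In each variable in turn, write the sine as two exponentials. Move their contours to the upper and lower sides of the rectangle of half-height $\delta/4$. The pole gives the value at the center, and the integrands are exponentially small on the new contours, including the vertical sides.

Second, let $x\in\Omega$ with $|x|>R-c_0/2$, and take $\mathbf n=x/|x|$ and $\tau=c_0s$. If $\omega$ is a centered Gaussian vector with covariance $2sI$, then for $t\in\mathbb R^3$

$$
e^{-s|t|^2}=e^{\tau^2/4s}\,\mathbb E\left[e^{(\tau\mathbf n+i\omega)\cdot t+i\tau\mathbf n\cdot\omega/2s}\right].
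$$

The product in the definition of $\psi$ is a Fourier integral over $[-s,s]^3$. Insert both representations with $t=y-x$. Use Eq. (D2) when $|\omega|\le c_0K/2$, and the bound $Ge^{R\tau}$ otherwise. This gives

$$
|\nu*\psi(x)|\le Gs^3e^{-c_0^2s/4}\left(1+6e^{c_0^2s-c_0^2K^2/(48s)}\right).
$$

The bracket is bounded if $\vartheta$ is small. The two estimates together prove Eq. (D3).

Apply Eq. (D3) with $\phi=\mathcal A(\xi,\cdot)$. For a small fixed $\vartheta'>0$, it follows that $\nu'$ has type $(R-c_0/2,\vartheta'K,CK^3G)$, provided that its support stays in $Y_r$.

*Iteration.* Start from the image $\nu$ of $\Pi-\Pi'$ and repeat the reduction. Since $J\delta\le r$, the supports stay in $Y_r$ for $J$ steps, and by then the measure is zero. The number of steps does not depend on $K$, and $G$ grows only polynomially. Summing Eq. (D3) gives

$$
\left|\int\phi\,d\nu\right|\le e^{-cK}\sup_U|\phi| .
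$$

Taking $\phi=e^{i\omega\cdot y}$ and decreasing $c$, we obtain $|\hat\nu(i\omega)|\le e^{-cK}$ for $|\omega|\le cK$.

Now take a 1-Lipschitz function on $Y_0$. After subtracting a constant, extend it to a $C$-Lipschitz function supported in a fixed ball. Convolve it with a rescaled Schwartz kernel of integral one whose Fourier transform is supported in $|\omega|\le cK$. This changes the function by $O(1/K)$, and the smoothed function has integral $O(K^3e^{-cK})$ against $\nu$. The change of coordinates is bi-Lipschitz on $\Theta$, so Eq. (D1) follows.

### 2. The estimator

The moment generating function of a recorded track is

$$
\Psi_{\Pi,\epsilon}=\Psi_\Pi\exp\big[\epsilon^2(\mathbf k_1\cdot\mathbf k_1+\mathbf k_2\cdot\mathbf k_2-\mathbf k_1\cdot\mathbf k_2)\big].
$$

Let $\Psi_{\rm emp}$ be its empirical version, and let $\|\cdot\|_K$ be the supremum norm on the ball in Eq. (D1). Choose $(\hat\Pi,\hat\epsilon)$ from a countable dense set of admissible pairs so as to minimize $\|\Psi_{\hat\Pi,\hat\epsilon}-\Psi_{\rm emp}\|_K$ to within $M^{-1/4}$.

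At each $\mathbf k$, the variance of $\Psi_{\rm emp}$ is at most $e^{C|\mathbf k|^2}/M$. The mean-value inequality on unit balls therefore gives

$$
\mathbb E\,\|\Psi_{\rm emp}-\Psi_{\Pi,\epsilon}\|_K\le e^{CK}M^{-1/2}.
$$

Outside an event of probability at most $e^{CK}M^{-1/4}$, the fitted and true functions are thus within $3M^{-1/4}$ of each other.

The mixed derivative of $\Psi_{\Pi,\epsilon}$ at zero in the first components of $\mathbf k_1$ and $\mathbf k_2$ equals $-\epsilon^2$. Cauchy's estimate gives $|\hat\epsilon^2-\epsilon^2|\le CM^{-1/4}$, and hence

$$
\|\Psi_{\hat\Pi}-\Psi_\Pi\|_K\le e^{CK}M^{-1/4}.
$$

Take $K=c\log M/\log\log M$ with $c$ small. Then Eq. (D1) applies. Since $\mathcal W$ is bounded, the exceptional event is negligible. This proves (a).

### 3. The lower bound

This is a standard moment-matching argument. Fix an interior point of $\Theta$, or an isotropic point in the case of spheres. Consider the coefficients $(tD_a,tD_b,D_\theta)$, where $t=1+\delta x$, $|x|\le1$ and $\delta\le1/4$ is small.

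The law of the orientation does not depend on $t$. Given the orientation and the errors, a track can be generated as a fixed function of a centered Gaussian vector in $\mathbb R^{2N-2}$ with covariance $tI$. It suffices to prove the bound when this vector is observed.

Its density is a bounded $L^1$-valued holomorphic function of $t$ on $|t-1|\le1/2$. It is therefore within $C2^{-K}$ in $L^1$ of a polynomial in $x$ of degree less than $K$.

Give $x$ one of the two densities

$$
\frac{1\pm\cos(K\arccos x)}{\pi\sqrt{1-x^2}},
$$

where $K$ is a positive integer. They have the same moments of order less than $K$. The two laws of $M$ observations thus differ by at most $CM2^{-K}$ in total variation.

The two distribution functions of $x$ differ in absolute value by $2|\sin(K\arccos x)|/(\pi K)$. The two populations are therefore at Wasserstein distance at least $c/K$. Taking $K=\lceil2\log_2M\rceil$ and applying Le Cam's two-point inequality proves (b). ∎

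## Appendix E: Proof of Theorem 3

Put $\bar D=(D_a+D_b)/2$ and $b=\Delta D/2$. Let the $j$th wave vector have squared length $s_j$ and polar angle $\alpha_j$. In the Euler scheme, the generating function is

$$
\Big\langle\exp\sum_js_j\big[\bar D+b\cos2(\theta_j-\alpha_j)\big]\Big\rangle .
$$

We expand it using $e^{x\cos\phi}=\sum_mI_m(x)e^{im\phi}$, where $I_m$ is the modified Bessel function.

### 1. Three frames

For two steps, $D_\theta$ enters the expansion only linearly through the numbers $e^{-4m^2D_\theta}$, $m\ge0$.

Clarkson and Erdős [20] proved the following. If $n_j$ are distinct positive integers with $\sum 1/n_j<\infty$, then $1$ and the powers $x^{n_j}$ do not span a dense subspace of $C[x_0,x_1]$ for any $0\le x_0<x_1$.

Apply this with $x=e^{-4D_\theta}$ and $n_j=j^2$. There is then a nonzero signed measure on the prescribed interval that annihilates every $e^{-4m^2D_\theta}$, including the constant. Its positive and negative parts have equal mass. After normalization, they are the two required distributions.

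### 2. Four frames

The errors are removed as in Sec. IV D. The first two steps determine $|\varphi|$ near zero, and the noiseless characteristic function is positive and analytic.

Let $\nu$ be the difference of two populations with the same tracks. For $m,l\ge1$, the Fourier coefficient with frequencies $(2m,-2m-2l,2l)$ in $(\alpha_1,\alpha_2,\alpha_3)$ gives

$$
\int e^{\bar D(s_1+s_2+s_3)-4D_\theta(m^2+l^2)}\,I_m(bs_1)\,I_{m+l}(bs_2)\,I_l(bs_3)\,d\nu=0 .
$$

Let $Q_j(s_1,s_3)$ be the homogeneous part of $I_m(s_1)I_l(s_3)$ of degree $m+l+2j$. Taking the coefficient of $s_2^{m+l}$ gives

$$
\sum_{n,j\ge0}\frac{(s_1+s_3)^n}{n!}\,Q_j(s_1,s_3)\int\bar D^n\,b^{2(m+l+j)}\,e^{-4D_\theta(m^2+l^2)}\,d\nu=0 .
$$

We have $Q_j(1,-1)=(-1)^lQ_j(1,1)\ne0$. The polynomials $(s_1+s_3)^nQ_j$ of a given total degree therefore vanish to different orders on the line $s_1+s_3=0$, and so are linearly independent. Every integral in the last display is zero.

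Let $\chi(\bar D,b)$ be continuous and vanish near $b=0$. By polynomial approximation, the function

$$
t\mapsto\int\chi\,e^{-4D_\theta t}\,d\nu
$$

vanishes at every $t=m^2+l^2$ with $m,l\ge1$. By Fermat's two-square theorem, these zeros include all primes congruent to $1$ modulo $4$, whose reciprocals have a divergent sum. The function is bounded and holomorphic on $\operatorname{Re}t>0$, so the Blaschke condition forces it to vanish identically.

Thus $\nu=0$ on $\{b>0\}$. The isotropic parts agree by the argument of Sec. IV D. ∎
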